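# Generic Convergence of MG-SpaIR: Architecture-Independent Rates for the Restored Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** MG-SpaIR restores an image by alternating hard thresholding with gradient steps on an implicit neural representation. Its main guarantee is that the loss converges while the steps and partial gradients vanish. We prove that for almost every observation, and hence almost surely under Gaussian noise, the observed part of the restored image converges. For analytic networks of any width and depth, including SIREN and WIRE, its error is at most a constant times the current step length. The root mean square error over iterations $k$ to $2k$ is then $O(k^{-1-\varepsilon})$, however degenerate the limit is, and the exponent $1$ is optimal. Convergence also holds for non-analytic $C^r$ networks with $p\le r$ parameters, and it can fail for $C^r$ parametrizations with $p=r+3$. The main tool is an area inequality for near-critical points.

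## 1 Introduction

We consider the images produced by the MG-SpaIR algorithm of Liao et al. [1]. The algorithm fits an implicit neural representation, one grade at a time, to a single degraded observation under an $\ell_0$ penalty on the image gradient. By [1, Theorem 4.1], along a bounded run with a small enough learning rate, the loss converges and the steps and partial gradients tend to zero. That theorem does not say whether the images converge, or how fast.

The usual tool for these questions is the Kurdyka–Łojasiewicz (KL) inequality, which has two drawbacks here. It can fail for smooth functions. For analytic networks it gives an error $O(k^{-\varepsilon})$, where $\varepsilon$ depends on the singularity at the limit and can be arbitrarily small. The parameters can indeed converge this slowly on an open set of observations.

We show that the noise in the observation makes the image behave better than the parameters:

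- **An error bound at singular limits.** For analytic networks and almost every observation, the error of the observed image is bounded by a multiple of the current step length. No condition is placed on the width, the Jacobian rank, or the Hessian rank.
- **A sharp rate.** In root mean square, this error is $O(k^{-1-\varepsilon})$, a full power of $k$ better than the KL estimate. The last iterate has error $O(k^{-2/3-\varepsilon})$.
- **Convergence without the KL inequality.** The observed image converges when the order of smoothness is at least the number of parameters. For general parametrizations, this threshold is optimal to within two derivatives.
- **All grades at once.** For analytic networks the conclusions hold almost surely at every grade, although the frozen features depend on the noise.

Section 2 discusses earlier work and Section 3 recalls the algorithm. Section 4 states the results, Section 5 examines their sharpness, and Section 6 concludes. The proofs of the results in Section 4 are in the appendices.

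## 2 Related Work

**Convergence of multi-grade training.** The closest result is [1, Theorem 4.1], which parallels the gradient descent analysis of Fang and Xu [2]. Appendix B of [1] also states convergence of the parameters, under a contraction condition that forces a positive definite Hessian. For feedforward networks, Mu and Klabjan [3] avoid assuming bounded iterates by adapting the step size, and they bound the smallest gradient norm.

**Łojasiewicz methods.** Convergence of bounded descent sequences for analytic or KL objectives is classical, with rates determined by the KL exponent [4, 5, 6]. Stabilization of the support under thresholding is also known [7, 8]. We claim neither as new. Josz and Ouyang [9] compute KL exponents for structured models. The recent non-oscillation result [10] concerns continuous gradient flows and is not used here.

**Generic data.** Drusvyatskiy, Ioffe and Lewis [11] prove generic regularity of semialgebraic problems under linear perturbations of all variables. Observation noise perturbs our objective only through the network output, so degenerate critical points survive. Hu and Ye [12] obtain generic linear rates for least squares under regularity assumptions on the parametrization. Benning and Dereich [13] prove a generic Morse property for shallow analytic networks away from redundant parameters. Our results cover all limits, including singular ones.

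**Near-critical values.** We pass from polynomials to $C^r$ functions by Yomdin's Taylor approximation method [14]. The differential identity in Lemma A.1 is the one underlying generating families in symplectic geometry. The analytic error bound is closely related to Thom's $(a_f)$ condition [15]. Example 5.4 combines Whitney's counterexample [16] with a spiral of the kind used in [4, 17].

## 3 Model and Algorithm

Fix a grade with trainable parameters $\theta\in\mathbb R^p$. Let $f(\theta)\in\mathbb R^n$ be the output image, including the contribution of the frozen grades. Let $g\in\mathbb R^m$ collect the observed pixels, let $A$ be the degradation matrix, and let $B\in\mathbb R^{d\times n}$ be the finite-difference matrix. For $\beta,\lambda>0$, the loss of [1] is

$$
\mathcal L(u,\theta)=\tfrac12\|g-Af(\theta)\|^2+\tfrac\beta2\|u-Bf(\theta)\|^2+\lambda\|u\|_0 ,
$$

and the iteration is

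$$
\begin{aligned}
u^{k+1}&\in\operatorname{prox}_{\frac{\gamma\lambda}{\beta}\|\cdot\|_0}\big(\gamma Bf(\theta^k)+(1-\gamma)u^k\big),\\
\theta^{k+1}&=\theta^k-\eta\nabla_\theta\mathcal L(u^{k+1},\theta^k).
\end{aligned}\tag{1}
$$

The proximal step either keeps an entry or sets it to zero. Every entry it keeps has modulus at least $\sqrt{2\gamma\lambda/\beta}$.

For $S\subset\{1,\dots,d\}$, let $B_S$ consist of the rows of $B$ indexed by $S$, and put

$$
E_S(\theta)=\tfrac12\|g-Af(\theta)\|^2+\tfrac\beta2\|B_{S^c}f(\theta)\|^2 .
$$

The architecture enters our analysis only through the regularity of $f$. This map is $C^r$ or real analytic whenever the activations are. It is analytic for SIREN and WIRE, with complex weights split into real and imaginary parts.

## 4 Convergence Analysis

We use the following assumptions:

- **(A1)** $f\in C^r(\mathbb R^p;\mathbb R^n)$ for an integer $r\ge\max\{2,p\}$;
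- **(A2)** a convex compact set $\Omega$ contains all the points $(u^k,\theta^k)$ and $(u^{k+1},\theta^k)$;
- **(A3)** $\gamma\in(0,1)$ and $\eta\in(0,2/\alpha)$, where $\alpha=\sup_\Omega\|\nabla^2_\theta\mathcal L\|$.

A run of (1) is *admissible* if it satisfies (A2) and (A3). These are the conditions imposed on the run in [1]. For such a run, the loss decreases to a limit $L^*$ and the support of $u^k$ is eventually a fixed set $S$ (Lemma B.1). Write

$$
\Delta_k=\mathcal L(u^k,\theta^k)-L^*,\qquad s_k=\|(u^{k+1},\theta^{k+1})-(u^k,\theta^k)\|.
$$

Constants $c,C>0$ may depend on the problem and the run, but not on $k$.

**Theorem 4.1.** *Assume (A1) and set $T=A$. There is a Lebesgue null set $\mathcal N\subset\mathbb R^m$, depending only on $f,A,B,\beta$, such that the following hold for every $g\notin\mathcal N$ and every admissible run.*

*(i) The sequence $Tf(\theta^k)$ converges. Let $e_k$ be its distance from the limit.*

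*(ii) If $r>p$, then $e_k=O(\Delta_k^\nu)$ for every $0<\nu<\frac{r-p}{2r-p-1}$. If $f\in C^\infty$, this holds for every $0<\nu<\frac12$.*

*(iii) If $f$ is analytic, then $e_k\le Cs_k$ for all large $k$.*

*(iv) If $f$ is analytic, there is $a>1$ such that*

$$
\Big(\frac1k\sum_{j=k}^{2k-1}e_j^2\Big)^{1/2}=O\big(k^{-(1+a)/2}\big),\qquad e_k=O\big(k^{-2a/3}\big),\qquad \sum_ke_k<\infty .
$$

*If $T$ is injective, then $f(\theta^k)$ and $u^k$ converge to limits $f^*$ and $u^*$, and (ii)–(iv) hold with $e_k=\|f(\theta^k)-f^*\|+\|u^k-u^*\|$.*

The proof is in Appendix B.3. The set $\mathcal N$ does not depend on $\lambda,\gamma,\eta$ or the initial point, so these may be tuned to the observation.

With the same $a$, the standard KL estimate is $O(k^{-(a-1)/2})$. The faster rate $O(k^{-(1+a)/2})$ is attained by a computable image, namely the average of the images with indices $k\le j<2k$.

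In denoising, and in deblurring with an invertible kernel, $A$ is injective and the theorem controls the whole image. For super-resolution and inpainting, we can control more than $Af$ by adding an arbitrarily small random image to the frozen output.

**Theorem 4.2.** *Assume (A1) and fix any $g$. For almost every $z\in\mathbb R^n$, every admissible run with $z+f$ in place of $f$ satisfies all the conclusions of Theorem 4.1 with*

$$
T=\begin{pmatrix}A\\ B_{S^c}\end{pmatrix},
$$

*where $S$ is the final support of the run.*

This matrix is injective exactly when $A$ annihilates no nonzero image whose differences vanish outside $S$.

At later grades, $f$ itself depends on $g$ through the frozen parameters, so Theorem 4.1 does not apply directly. Random initialization removes this difficulty.

**Theorem 4.3.** *Suppose that all layers are analytic, and that $g$ and the initial parameters of the $L$ grades have a joint density. Start with $u=0$, pass $u$ from each grade to the next, and freeze each grade after finitely many steps by any rule. For almost every vector of learning rates, the following holds with probability one. Every grade whose iteration, continued indefinitely, is admissible satisfies the conclusions of Theorem 4.1.*

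## 5 Sharpness Examples

In each example we take $u^0=0$ and $\Omega=\{0\}\times D$ for a large closed ball $D$. We choose $\lambda$ so large that $u^k$ remains zero while $\theta^k\in D$, and we choose a small $\eta<1/\alpha$. Then (1) is gradient descent on $E_\emptyset$, and $E_\emptyset$ is nonincreasing along the polygonal path through the iterates while that path lies in $D$. The integer $j\ge2$ is arbitrary.

### 5.1 Optimality of the Rate

**Example 5.1.** *For a one-neuron network with polynomial activation and $A=I$, there is a nonempty open set of observations, each admitting an open set of initial parameters for which*

$$
\|\theta^k-\theta^*\|\ge ck^{-1/(2j-2)},\qquad \|f(\theta^k)-f^*\|\ge ck^{-1-1/(j-1)} .
$$

*Proof.* Take three pixels at $x=(-1,0,1)$ and put $\chi=(1,-2,1)$. By Hermite interpolation, choose a polynomial $\sigma$ with

$$
\sigma(x_i+t)=x_i+\chi_it^{2j}+O(|t|^{2j+1}),\qquad i=1,2,3.
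$$

Let $\theta=(w,b,w',b')$, $f_i(\theta)=w'\sigma(wx_i+b)+b'$ and $\zeta=(w-1,b)$. Since $\chi$ is orthogonal to $x$ and $\mathbf 1$,

$$
\langle\chi,f(\theta)\rangle=w'\Big(\sum_i\chi_i^2(\zeta_1x_i+\zeta_2)^{2j}+O(\|\zeta\|^{2j+1})\Big)\ge cw'\|\zeta\|^{2j}\tag{2}
$$

for $w'>0$ and small $\zeta$.

The matrix $K=I+\beta B^\top B$ is positive definite, so $Kx,K\mathbf 1,\chi$ form a basis. Hence the observations

$$
g=Kf^*-\tau\chi,\qquad f^*=\bar wx+\bar b\mathbf 1,\qquad \bar w,\bar b,\tau\in(1,2),
$$

form an open set. With $\theta^*=(1,0,\bar w,\bar b)$,

$$
E_\emptyset(\theta)-E_\emptyset(\theta^*)=\tau\langle\chi,f(\theta)\rangle+\tfrac12\langle f(\theta)-f^*,K(f(\theta)-f^*)\rangle .
$$

Thus $\theta^*$ is a strict local minimizer. By the Łojasiewicz inequality, recalled in Appendix B.2, it is an isolated critical point. A run started close enough to $\theta^*$ cannot cross a small sphere around it, and therefore converges to it.

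Near $\theta^*$ we have $\nabla_\zeta E_\emptyset=O(\|\zeta\|^{2j-1})$, so $\|\zeta^{k+1}\|\ge\|\zeta^k\|(1-C\|\zeta^k\|^{2j-2})$. If $\zeta^0\ne0$, then $\|\zeta^k\|^{2-2j}$ increases by at most a constant per step. This gives the first bound, and (2) gives the second. ∎

Thus no exponent greater than $1$ is valid for all analytic networks in the first estimate of Theorem 4.1(iv). For the parameters, no positive exponent is valid for all such networks.

### 5.2 Necessity of the Hypotheses

The remaining examples use general parametrizations $f$, which we do not claim to be standard networks. Given bounded functions $G,F$, take two pixels with $Af=f_1$ and $Bf=f_2-f_1$, and set

$$
f_1=F,\qquad f_2=F+\sqrt{(2G-F^2+C_0)/\beta}\tag{3}
$$

for a large constant $C_0$. Then $f$ is as regular as $G$ and $F$, and $E_\emptyset=G-gF$ up to a constant.

**Example 5.2 (exceptional observations).** In (3), take $F=\sin\theta$, $G=\sin^{2j}\theta$ and $g=0$. For small $\theta^0>0$, the recursion used above gives $\theta^k\to0$ and $e_k\ge ck^{-1/(2j-2)}$. So $\mathcal N$ cannot be omitted.

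**Example 5.3 (unobserved pixels).** Take three pixels with $Af=f_1=0$ and $Bf=(1+\theta^{2j})^{1/2}(\cos\theta,\sin\theta)$. Then $E_\emptyset=\frac\beta2\theta^{2j}$ up to a constant. For every $g$ and small $\theta^0>0$, we get $\|f(\theta^k)-f^*\|\ge ck^{-1/(2j-2)}$. So $T$ cannot be replaced by the identity in Theorem 4.1(iv).

**Example 5.4 (smoothness).** *For every $r\ge2$ there is a $C^r$ map $f$ with $p=r+3$ such that, for each $g\in[0,1]$, the sequence $Af(\theta^k)$ fails to converge along some admissible run.*

*Proof.* Whitney [16] constructed a $C^r$ function $Y$ on $\mathbb R^{r+1}$ that is nonconstant on a compact arc of critical points. After rescaling, each $g\in[0,1]$ equals $Y(w_g)$ for some $w_g$ on this arc.

Define $h\in C^\infty(\mathbb R^2)$ to be zero on the closed unit disc, and outside it put

$$
h(t)=\exp\big(-\varrho+3\cos(\varrho-\arg t)\big),\qquad \varrho=(\|t\|-1)^{-1}.
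$$

Use (3) with $\theta=(w,t)$, $F=t_1$ and $G=h(t)+Y(w)t_1$, smoothly cut off outside a neighborhood of $D$. If $w^0=w_g$, then $w^k$ stays fixed and $t^k$ follows gradient descent on $h$. Choose $0<h(t^0)<e^{-4}$. Since $h\ge e^{-4}$ on $\|t\|=2$, the path stays in $\|t\|<2$.

No path outside the disc along which $h$ is nonincreasing can converge to a point of the unit circle. Otherwise $\arg t$ would converge and $\varrho\to\infty$. Then $\varrho-\arg t$ would pass from $(2i-1)\pi$ to $2i\pi$ for arbitrarily large integers $i$, raising $\log h$ by $6-\pi-o(1)>0$.

Hence the polygonal path neither reaches the circle nor converges to a point on it. Outside the disc $h$ has no critical points, because $\partial_\varrho h=-h$ wherever its angular derivative vanishes. So all cluster points lie on the circle. The steps tend to zero, so the cluster set is connected and is a nondegenerate arc. The function $F=t_1$ is not constant on such an arc. ∎

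## 6 Conclusion

For almost every observation, the observed part of an MG-SpaIR reconstruction converges under (A1)–(A3). For analytic networks it does so at the optimal architecture-independent exponent $1$, in root mean square.

Like [1], we assume that the run is bounded, and we do not assert that the limit is a minimizer. The constants are not explicit. We have not determined the optimal last-iterate exponent, which lies between $2/3$ and $1$. The cases $r=p-2$ and $r=p-1$ also remain open.

## Appendix A: Near-Critical Points of a One-Parameter Family

Let $G,F\in C^2(\mathbb R^p)$ be real-valued and let $Q$ be a closed cube with sides parallel to the axes. For $y\in\mathbb R$ and $\delta\ge0$, define

$$
\Lambda(y,\delta)=\{F(x):x\in Q,\ \|\nabla G(x)-y\nabla F(x)\|\le\delta\}.
$$

This set is compact. Its Lebesgue measure $\mu(y,\delta)$ is nondecreasing in $\delta$.

### A.1 Definable Sets

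"Definable" refers to the o-minimal structure $\mathbb R_{\rm an}$. It contains all semialgebraic sets and the graphs of analytic functions restricted to compact cubes, and it is closed under first-order definitions. We use four standard facts [18].

- **(O1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of one variable has one-sided limits in $[-\infty,\infty]$.
- **(O2)** A definable family of nonempty sets has a definable selection.
- **(O3)** A definable map on a subset of $\mathbb R^2$ is $C^2$ on an open set whose complement in the domain is null.
- **(O4)** The number of connected components is uniformly bounded in a definable family.

### A.2 An Area Inequality

The key estimate is linear in $\delta$. For polynomials it does not depend on the size of the coefficients.

**Lemma A.1.** *If $G,F$ are analytic and $Q$ has side $\rho$, then*

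$$
\int_{\mathbb R}\mu(y,\delta)\,dy\le C\rho\delta\qquad\text{for all }\delta>0 .
$$

*If $G,F$ are polynomials of degree at most $r$, then $C$ depends only on $p$ and $r$.*

*Proof.* The integral is the area of the definable set $\Gamma=\{(y,t):t\in\Lambda(y,\delta)\}$. By (O2), there is a definable map $x:\Gamma\to Q$ such that $F(x(y,t))=t$ and the vector

$$
\xi(y,t)=\nabla G(x(y,t))-y\nabla F(x(y,t))
$$

has norm at most $\delta$. Make the selection jointly definable in $\delta$ and, in the polynomial case, in the coefficients and the cube. By (O4), all fibres of the maps $\pi_i=(\xi_i,x_i):\Gamma\to\mathbb R^2$ have at most $N$ components, with $N$ independent of these parameters.

By (O3), $x$ is $C^2$ on an open set $\Gamma'$ of full measure in $\Gamma$. On that set,

$$
d(G\circ x)=\sum_i\xi_i\,dx_i+y\,dt .
$$

Taking the exterior derivative gives $\sum_id\xi_i\wedge dx_i=-dy\wedge dt$. Therefore $\sum_i|\det D\pi_i|\ge1$ on $\Gamma'$.

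A point where $\det D\pi_i\ne0$ is isolated in its fibre, so each fibre contains at most $N$ such points. The image of $\pi_i$ lies in a rectangle of area $2\delta\rho$. The area formula now gives

$$
\operatorname{area}(\Gamma)\le\sum_{i=1}^p\int_{\Gamma'}|\det D\pi_i|\le2pN\rho\delta .\qquad∎
$$

### A.3 Estimates for Almost Every Parameter

**Lemma A.2.** *Let $G,F\in C^r(\mathbb R^p)$ with $r\ge\max\{2,p\}$. For almost every $y$, the following hold as $\delta\downarrow0$:*

*(a) $\mu(y,\delta)\to0$;*

*(b) if $r>p$, then $\mu(y,\delta)=O(\delta^\kappa)$ for every $0<\kappa<\kappa_0:=\frac{r-p}{r-1}$;*

*(c) if $G,F$ are analytic, then $\mu(y,\delta)=O(\delta)$.*

*Proof.* Fix a bounded interval $I$ of values of $y$. Divide $Q$ into equal cubes of side $\rho$. On each, replace $G,F$ by their Taylor polynomials of degree $r$ at the centre. The errors in the values and gradients are at most $\omega(\rho)\rho^r$ and $\omega(\rho)\rho^{r-1}$, respectively, where $\omega(\rho)\to0$ as $\rho\to0$.

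For $y\in I$, the contribution of a small cube to $\Lambda(y,\delta)$ lies within distance $\omega(\rho)\rho^r$ of the corresponding set for the polynomials, taken with tolerance $\delta+C\omega(\rho)\rho^{r-1}$. By (O4), the latter set is a union of boundedly many intervals, so enlarging it by this distance adds at most $C\omega(\rho)\rho^r$ to its measure. Applying Lemma A.1 and summing over the $O(\rho^{-p})$ cubes gives

$$
\int_I\mu(y,\delta)\,dy\le C\big(\delta\rho^{1-p}+\omega(\rho)\rho^{r-p}\big).\tag{4}
$$

Letting $\delta\to0$ and then $\rho\to0$ proves (a).

If $r>p$, choose $\rho$ comparable to $\delta^{1/(r-1)}$. The right side of (4) becomes $O(\delta^{\kappa_0})$. For $\kappa<\kappa_0$, the function $\sum_i2^{i\kappa}\mu(y,2^{-i})$ is therefore integrable on $I$, and so is finite almost everywhere. Taking rational $\kappa$ and using monotonicity in $\delta$ proves (b).

In the analytic case, Lemma A.1 and Fatou's lemma give $\liminf_i2^i\mu(y,2^{-i})<\infty$ for almost every $y$. For fixed $y$, the set $\Lambda(y,\delta)$ consists of boundedly many intervals whose endpoints are definable in $\delta$. Hence $\mu(y,\delta)/\delta$ is definable and has a limit as $\delta\downarrow0$ by (O1). This limit is finite for almost every $y$, which proves (c). ∎

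Property (c) implies a pointwise error bound.

**Lemma A.3.** *Let $G,F$ be analytic, suppose $\mu(y,\delta)=O(\delta)$, and put $\phi=\|\nabla G-y\nabla F\|$. Then $\Lambda(y,0)$ is finite, and*

$$
\operatorname{dist}\big(F(x),\Lambda(y,0)\big)\le C\phi(x)
$$

*whenever $x\in Q$ and $\phi(x)$ is sufficiently small.*

*Proof.* The set $\Lambda(y,0)$ is definable and null, hence finite.

Each local minimum value of $\phi|_Q$ is the minimum of $\phi$ on the intersection of $Q$ with a rational ball. These values thus form a countable definable set, which is finite. Choose $\delta_0>0$ so that none of them lies in $(0,\delta_0)$.

Let $\delta=\phi(x)<\delta_0$, and let $Z$ be the component of $Q\cap\{\phi\le\delta\}$ containing $x$. There are finitely many components, so $Z$ is compact and relatively open in this set. A minimizer $x'$ of $\phi$ on $Z$ is therefore a local minimizer on $Q$, which forces $\phi(x')=0$. The set $F(Z)$ is an interval contained in $\Lambda(y,\delta)$. Hence $|F(x)-F(x')|\le\mu(y,\delta)\le C\delta$. ∎

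## Appendix B: Analysis of the Iteration

### B.1 Descent and Support Identification

The first inequality below is from [1]. We include its short proof.

**Lemma B.1.** *Let $f\in C^2$. Along an admissible run, the loss decreases to a limit and*

$$
cs_k^2\le\Delta_k-\Delta_{k+1},\qquad \sum_{j\ge k}s_j^2\le C\Delta_k .\tag{5}
$$

*For all large $k$, the support of $u^k$ is a fixed set $S$, and*

$$
\|u_S^k-B_Sf(\theta^k)\|\le s_k/\gamma,\qquad\|\nabla E_S(\theta^k)\|\le Cs_k .\tag{6}
$$

*Proof.* Completing the square shows that $u^{k+1}$ minimizes $\mathcal L(\cdot,\theta^k)+\frac{\beta(1-\gamma)}{2\gamma}\|\cdot-u^k\|^2$. So the first step lowers the loss by at least $\frac{\beta(1-\gamma)}{2\gamma}\|u^{k+1}-u^k\|^2$. By Taylor's formula on a segment in $\Omega$, the second step lowers it by at least $(\frac1\eta-\frac\alpha2)\|\theta^{k+1}-\theta^k\|^2$. Since $\mathcal L\ge0$, (5) follows.

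For $k\ge1$, a change of support forces $s_k\ge\sqrt{2\gamma\lambda/\beta}$, so there are finitely many changes. After the last one,

$$
u_S^{k+1}-u_S^k=\gamma\big(B_Sf(\theta^k)-u_S^k\big),
$$

which gives the first bound in (6). The second then follows from

$$
\nabla E_S(\theta^k)=\frac{\theta^k-\theta^{k+1}}\eta+\beta\,Df(\theta^k)^\top B_S^\top\big(u_S^{k+1}-B_Sf(\theta^k)\big).\qquad∎
$$

### B.2 Decay of the Steps

We use the Łojasiewicz inequality (see [4]). If $\Phi$ is analytic near $\bar x$, there are $\vartheta\in(0,1)$ and $C$ such that $|\Phi(x)-\Phi(\bar x)|^\vartheta\le C\|\nabla\Phi(x)\|$ near $\bar x$.

**Lemma B.2.** *Let $f$ be analytic. For every $g$ and every admissible run, there is $a\in(1,3]$ such that $\Delta_k=O(k^{-a})$ and $s_k=O(k^{-2a/3})$.*

*Proof.* Take $k$ large throughout. Put $x^k=(u_S^k,\theta^k)$, $d_k=x^{k+1}-x^k$, and

$$
\Phi(u_S,\theta)=E_S(\theta)+\tfrac\beta2\|u_S-B_Sf(\theta)\|^2+\lambda|S| .
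$$

Then $\|d_k\|=s_k$ and $\Phi(x^k)=L^*+\Delta_k$. Let $H_k=\nabla^2\Phi(x^k)$. Because $\nabla_\theta\Phi$ is affine in $u_S$, the iteration is exactly

$$
P_kd_k=-\nabla\Phi(x^k),\qquad P_k=\begin{pmatrix}\frac\beta\gamma I&0\\ (H_k)_{\theta u}&\frac1\eta I\end{pmatrix}.\tag{7}
$$

The matrices $H_k$, $P_k$ and $P_k^{-1}$ are bounded, and $H_{k+1}-H_k$ and $P_{k+1}-P_k$ are $O(s_k)$. By (A3),

$$
P_k+P_k^\top-H_k=\operatorname{diag}\Big(\beta\big(\tfrac2\gamma-1\big)I,\ \tfrac2\eta I-(H_k)_{\theta\theta}\Big)\succeq cI .\tag{8}
$$

**Step 1: The loss gap.** This step is standard [5]. The cluster set of $(x^k)$ is compact, and $\Phi=L^*$ on it. A finite cover gives $\Delta_k^\vartheta\le C\|\nabla\Phi(x^k)\|$. By increasing $\vartheta$, we may assume $\vartheta\in[\frac23,1)$. By (5) and (7), $\Delta_k^{2\vartheta}\le C(\Delta_k-\Delta_{k+1})$.

If some $\Delta_k$ is zero, the run is eventually constant. Otherwise, convexity of $t^{1-2\vartheta}$ gives $\Delta_{k+1}^{1-2\vartheta}-\Delta_k^{1-2\vartheta}\ge c$. Hence $\Delta_k=O(k^{-a})$ with $a=1/(2\vartheta-1)\in(1,3]$.

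**Step 2: Second differences.** Let $w_k=d_{k+1}-d_k$. Subtracting consecutive instances of (7) gives $s_{k+1}\le Cs_k$, and then

$$
H_kd_k=-P_kw_k+O(s_k^2).\tag{9}
$$

Put $b_k=\langle d_k,H_kd_k\rangle$. By (9) and (8),

$$
b_{k+1}-b_k=2\langle w_k,H_kd_k\rangle+\langle w_k,H_kw_k\rangle+O(s_k^3)\le-c\|w_k\|^2+Cs_k^3 .
$$

Also $b_k\to0$ and $|b_k|\le C(s_k\|w_k\|+s_k^3)$. Define $W_k=\sum_{j\ge k}\|w_j\|^2$ and $\bar s_k=\sup_{j\ge k}s_j$. Summation and (5) give

$$
W_k\le C\big(s_k\|w_k\|+\bar s_k\Delta_k\big).\tag{10}
$$

Since $s_j\to0$, the Cauchy–Schwarz inequality also gives

$$
\bar s_k^{\,2}\le\sum_{j\ge k}|s_j^2-s_{j+1}^2|\le\sum_{j\ge k}\|w_j\|(s_j+s_{j+1})\le C(W_k\Delta_k)^{1/2}.\tag{11}
$$

**Step 3: Iteration over dyadic blocks.** The sequence $W_k$ is nonincreasing. Averaging (10) over the indices $k,\dots,2k-1$ and using (11) yields

$$
W_{2k}\le C\big(k^{-1}(W_k\Delta_k)^{1/2}+W_k^{1/4}\Delta_k^{5/4}\big).
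$$

Thus $t_k=k^{5a/3}W_k$ satisfies $t_{2k}\le C(k^{a/3-1}t_k^{1/2}+t_k^{1/4})$. Since $a\le3$, it is bounded along a sequence $k_0,2k_0,4k_0,\dots$. By monotonicity, $W_k=O(k^{-5a/3})$. Now (11) gives $\bar s_k=O(k^{-2a/3})$. ∎

### B.3 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.*

**Step 1: The exceptional set.** For a set $S$, a coordinate $F=(Af)_i$, and a cube $Q=[-R,R]^p$ with $R\in\mathbb N$, let $\mu(\delta)$ be the measure of

$$
\{F(\theta):\theta\in Q,\ \|\nabla E_S(\theta)\|\le\delta\}.\tag{12}
$$

Let $\mathcal N$ consist of those $g$ for which, for some $(S,i,R)$, an applicable property among (a)–(c) of Lemma A.2 fails.

For fixed $\delta$, the set (12) is the section at $g$ of a closed subset of $\mathbb R^m\times\mathbb R$. Hence $\mu(\delta)$ is Borel in $g$. The three properties can be tested with dyadic $\delta$ and rational $\kappa$, so each failure set is Borel.

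Fix all entries of $g$ except $y=g_i$. Then $E_S=G-yF+y^2/2$, where $G$ is independent of $y$ and is as regular as $f$. By Lemma A.2 and Fubini's theorem, each failure set is null. Their countable union $\mathcal N$ is null.

**Step 2: Convergence.** Fix $g\notin\mathcal N$ and an admissible run with final support $S$. Choose $Q$ containing all $\theta^k$, and let $F$ be a coordinate of $Af$.

For large $k$ and $l>k$, the interval between $F(\theta^k)$ and $F(\theta^l)$ is covered by the images under $F$ of the segments $[\theta^j,\theta^{j+1}]$, $j\ge k$. If $s_j\le\delta$, then (6) and the Lipschitz continuity of $\nabla E_S$ on $Q$ give $\|\nabla E_S\|\le C\delta$ on the whole segment. The images of all such segments together have measure at most $\mu(C\delta)$. Each other segment has an image of length at most $Cs_j\le Cs_j^2/\delta$. By (5),

$$
|F(\theta^l)-F(\theta^k)|\le\mu(C\delta)+C\Delta_k/\delta\qquad\text{for all }\delta>0.\tag{13}
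$$

We may assume that every $\Delta_k$ is positive. Taking $\delta=\Delta_k^{1/2}$ in (13) and using (a) shows that $F(\theta^k)$ is a Cauchy sequence. This proves (i).

Taking $\delta=\Delta_k^{1/(1+\kappa)}$ and using (b) gives $e_k=O(\Delta_k^{\kappa/(1+\kappa)})$. Since $\kappa_0/(1+\kappa_0)=(r-p)/(2r-p-1)$, this proves (ii).

**Step 3: The analytic case.** By (c), Lemma A.3 and (6), the distance from $F(\theta^k)$ to a fixed finite set is at most $Cs_k$ for large $k$. The limit of $F(\theta^k)$ belongs to this set and is eventually its nearest point to $F(\theta^k)$. This proves (iii).

By (iii), (5) and Lemma B.2, we have $\sum_{j\ge k}e_j^2\le C\Delta_k=O(k^{-a})$ and $e_k=O(k^{-2a/3})$. Moreover, $\sum_{j=k}^{2k-1}e_j=O(k^{(1-a)/2})$, which is summable over dyadic $k$. This proves (iv).

**Step 4: Injective $T$.** A left inverse of $T$ transfers the conclusions to $f(\theta^k)$. Set $u_S^*=B_Sf^*$ and $u^*_{S^c}=0$. By (6), for large $k$,

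$$
\|u^k-u^*\|\le\|B\|\,\|f(\theta^k)-f^*\|+s_k/\gamma .
$$

By (5) and Lemma B.2, the sequence $s_k$ satisfies all the required bounds. ∎

*Proof of Theorem 4.2.* For each $S$, let $M=A^\top A+\beta B_{S^c}^\top B_{S^c}$. Replacing $f$ by $z+f$ changes $E_S(\theta)$ by $\langle z,Mf(\theta)\rangle$ plus a term independent of $\theta$. Step 1 therefore applies with $y=-z_i$ and $F=(Mf)_i$, and gives a null set of offsets $z$. Outside it, Steps 2 and 3 prove the conclusions for $M(z+f(\theta^k))$.

Since $\ker M=\ker T$, there is a matrix $V$ with $T=VM$. The conclusions thus hold for $T$, and Step 4 is unchanged. ∎

### B.4 The Multi-Grade Setting

*Proof of Theorem 4.3.* Theorem 4.1 covers the first grade. Fix a later grade, and let $\Theta$ collect the frozen parameters of the earlier ones. Let $\mathcal Z$ be the set of pairs $(g,\Theta)$ such that $g$ lies in the exceptional set of Appendix B.3 for the map $f$ determined by $\Theta$. The measurability argument given there applies jointly in $(g,\Theta)$. So $\mathcal Z$ is Borel, and it is null by Fubini's theorem.

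A *history* lists the stopping indices of the earlier grades and the supports of all their $u$-iterates. There are countably many histories. Once a history is fixed, every thresholding step is a prescribed coordinate projection. The frozen parameters are then given by a globally analytic map

$$
\Theta=\Psi(g,\Theta^0,\boldsymbol\eta),
$$

where $\Theta^0$ and $\boldsymbol\eta$ collect the initial parameters and learning rates of the earlier grades.

We have $\Psi(g,\Theta^0,0)=\Theta^0$, so the analytic function $J=\det\partial_{\Theta^0}\Psi$ satisfies $J(0,0,0)=1$. A nonzero analytic function has a null zero set. Hence $J(0,0,\boldsymbol\eta)\ne0$ for almost every $\boldsymbol\eta$. For each such $\boldsymbol\eta$, it follows in turn that $J(g,\Theta^0,\boldsymbol\eta)\ne0$ for almost every $(g,\Theta^0)$.

The map $(g,\Theta^0)\mapsto(g,\Theta)$ is therefore a local diffeomorphism outside a closed null set, and the preimage of $\mathcal Z$ is null. Take the union of these preimages over all histories and grades. Since the observation and the initial parameters have a joint density, this union has probability zero. ∎
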